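\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ou}{\overline u}
\newcommand{\oH}{\overline H}

\title[Rate of convergence: counterexamples and short proofs]{Rate of convergence for first-order singular perturbations: counterexamples, and short proofs under additional assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns the main theorem of Cannarsa and Mendico (arXiv:2402.11521) on singularly perturbed Hamilton--Jacobi equations. The theorem asserts that the gradient of the solution in the fast variable is $O(\eps)$ and that the solution is Lipschitz in $\eps$. We show that both assertions are false under the stated hypotheses. We then prove them under additional assumptions by short comparison arguments, without vanishing viscosity or adjoint equations. For the gradient estimate it is enough to add an upper growth bound on the Hamiltonian. For the rate $\eps$ we also assume a fixed saddle point in the fast variables and that the initial datum attains its minima in the fast variable in a fixed ball. For the Lipschitz dependence on $\eps$ we assume, further, that the Hamiltonian splits into a slow part and a superhomogeneous fast part.
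\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Singular perturbation problems describe controlled systems in which a slow variable $x\in\R^{d_1}$ is coupled with a fast variable $y\in\R^{d_2}$:
\[
\dot x=f(x,y,\alpha),\qquad \eps\dot y=g(x,y,\alpha).
\]
By dynamic programming, the value function solves a Cauchy problem of the form
\begin{equation}\label{HJ}
\begin{cases}
\partial_t u^\eps+H\big(x,y,\partial_xu^\eps,\tfrac1\eps\partial_yu^\eps\big)=0 & \text{in }(0,T)\times\R^{d_1}\times\R^{d_2},\\
u^\eps(0,x,y)=u_0(x,y).
\end{cases}
\end{equation}
Under suitable conditions the fast variable disappears as $\eps\downarrow0$, and the limit solves
\begin{equation}\label{limit}
\begin{cases}
\partial_t\ou+\oH(x,\partial_x\ou)=0 & \text{in }(0,T)\times\R^{d_1},\\
\ou(0,x)=\min_y u_0(x,y)
\end{cases}
\end{equation}
for an effective Hamiltonian $\oH$. The main result of Cannarsa and Mendico \cite[Theorem 2.2]{CM} is a quantitative version of this statement. It asserts that Assumption~\ref{A1} below, which involves a constant $C_H$ and an exponent $\gamma$ with conjugate $\gamma'$, implies
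\begin{align}
|\partial_yu^\eps|&\le \frac Ct\,(TC_H+t^{1/\gamma'})\,\eps
&&\text{on }(0,T]\times\R^{d_1}\times\R^{d_2},\label{claim1}\\
|u^\eps-u^\eta|&\le \frac{C_r}t\,(TC_H+t^{1/\gamma'})\,(\eps-\eta)
&&\text{on }(0,T]\times\R^{d_1}\times B_r,\label{claim2}
\end{align}
for all $\eps\ge\eta>0$, with constants independent of $\eps$ and $\eta$.

Our aim was a simpler proof of this theorem. \emph{It cannot be proved at full strength, because both estimates are false under Assumption~\ref{A1}.} We give three examples, each at a fixed positive time and with $d_1=d_2=1$.
\begin{itemize}
\item For $H=\frac12(p^2+q^2)$ and $u_0=\min\{1,|x-y|\}$, the convergence is not uniform in $x$. This contradicts \eqref{claim2}.
\item For $u_0=0$ and a smooth, uniformly convex Hamiltonian which is periodic in $(x,y)$, the error at one fixed point is not $O(\eps)$. So compactness does not restore \eqref{claim2}.
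\item For a smooth convex Hamiltonian which is unbounded in $y$, the sup norm of $\partial_yu^\eps$ is at least $\sqrt\eps/6$. This contradicts \eqref{claim1}.
\end{itemize}

What we prove instead is that \eqref{claim1} and \eqref{claim2} hold under the additional conditions listed in Assumption~\ref{A2}. In particular, \eqref{claim1} holds as soon as $H\le C(1+|p|^\gamma+|q|^\gamma)$. The proofs use only the comparison principle and coercivity. The gradient estimate follows by comparing $u^\eps$ with a rescaled copy of itself. The rate $\eps$ follows by restricting $u^\eps$ to one value of $y$. Estimate \eqref{claim2} follows by comparing $u^\eta$ with a convex combination of $u^\eps$ and $\ou$.

The general convergence theory for periodic fast variables is due to Alvarez and Bardi \cite{AB1,AB2}. For unbounded fast variables we refer to \cite{NS}, and to \cite{GM} for rates in a second-order setting. In the related problem of multiscale periodic homogenization, the rate $\eps^{1/3}$ was obtained in \cite{CDI}, and the rate $\eps^{1/2}$ for convex Hamiltonians in \cite{HJ}.

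Several of the ideas used here are classical. The rescaling argument is that of B\'enilan and Crandall \cite{BeC}. The regularizing effect that it gives for Hamilton--Jacobi equations is known, see Barles \cite{Ba} and Barles and Chasseigne \cite{BC}; we only observe that its constants do not depend on $\eps$. The restriction to a distinguished point follows an idea of Namah and Roquejoffre \cite{NR} for large time behavior, and saddle-type conditions are familiar from ergodic games \cite{AB2}. The periodic example uses the inequality of Modica and Mortola \cite{MM}.

\subsection*{Organization of the paper}
Section~\ref{setting} lists the assumptions and the standard facts that we use. Section~\ref{rate} contains the positive results, first for the homogeneous model of \cite{CM} and then for \eqref{HJ}. The counterexamples are in Section~\ref{counter}, which does not depend on Section~\ref{rate}. Appendix~\ref{app} proves the comparison principle in the form that we need. We do not discuss the applications to games in \cite[Section 3]{CM}.

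\section{Singular perturbation problems}

\subsection{Setting and known results}\label{setting}

Throughout, a \emph{solution} is a bounded continuous viscosity solution, $B_r$ is the closed ball of radius $r$ centered at the origin, and $\omega=\sup u_0-\inf u_0$. The hypotheses of \cite[Theorem 2.2]{CM} are the following.

\begin{assumption}\label{A1}
The datum $u_0$ is bounded and Lipschitz. The Hamiltonian $H(x,y,p,q)$ is of class $C^2$, with $H\ge0$, $\partial^2_{pp}H>0$ and $\partial^2_{qq}H>0$. For some $C_H>0$ and $\gamma\ge1$,
\begin{align}
|\partial_yH|&\le C_H(1+|p|^\gamma+|q|^\gamma),\tag{H1}\\
p\cdot\partial_pH+q\cdot\partial_qH-H&\ge C_H^{-1}(|p|^\gamma+|q|^\gamma)-C_H.\tag{H2}
\end{align}
\end{assumption}

The next conditions are not assumed in \cite{CM}. Each of our statements specifies which of them it needs.

\begin{assumption}\label{A2}\leavevmode
\begin{itemize}
\item[(H3)] For every $\rho>0$, $H$ is bounded on the set $\{(x,y,p,q):|p|+|q|\le\rho\}$.
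\item[(H4)] There are $\mu>1$ and $K\ge0$ such that $p\cdot\partial_pH+q\cdot\partial_qH\ge\mu H-K$.
\item[(H5)] There is $y_*\in\R^{d_2}$ such that, for all $(x,y,p,q)$,
\[
H(x,y,p,0)\le H(x,y_*,p,0)\le H(x,y_*,p,q).
\]
In this case we set $\oH(x,p)=H(x,y_*,p,0)$.
\item[(H6)] $H=H_0(x,y,p)+H_1(x,y,q)$, where $q\cdot\partial_qH_1\ge mH_1\ge0$ for some $m>1$.
\item[(U)] There is $R>0$ such that, for every $x$, the infimum of $u_0(x,\cdot)$ over $\R^{d_2}$ is attained in $B_R$.
\end{itemize}
\end{assumption}

In view of (H2), both (H3) and (H4) follow from the single bound
\begin{equation}\label{growth}
H\le C(1+|p|^\gamma+|q|^\gamma).
\end{equation}

We use the following textbook facts, see \cite{BCD,CIL,Tr}.
\begin{itemize}
\item[(F1)] A Lipschitz solution satisfies the equation almost everywhere. If the Hamiltonian is convex in the momentum, a Lipschitz function satisfying the subsolution inequality almost everywhere is a viscosity subsolution.
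\item[(F2)] A viscosity subsolution of $\partial_tw\le0$ is nonincreasing in $t$. A viscosity subsolution of $|Dw|\le\ell$ on a convex open set is $\ell$-Lipschitz. A supremum of subsolutions is a subsolution if it is upper semicontinuous.
\item[(F3)] Let $H$ be convex and uniformly superlinear in $(p,q)$, and bounded and uniformly continuous on each set $\{|p|+|q|\le\rho\}$. Let $L$ be its Legendre transform in $(p,q)$, and let $u_0$ be bounded and Lipschitz. Then \eqref{HJ} is solved by
\begin{equation}\label{value}
u^\eps(t,x,y)=\inf\Big\{u_0(\xi(0),\zeta(0))+\int_0^tL(\xi,\zeta,\dot\xi,\eps\dot\zeta)\,ds\Big\},
\end{equation}
where $(\xi,\zeta)$ ranges over absolutely continuous curves with $(\xi,\zeta)(t)=(x,y)$.
\end{itemize}

\begin{lemma}\label{basic}
Under Assumption~\ref{A1}, with $c=2^{-\gamma}/C_H$,
\begin{equation}\label{coercive}
H(x,y,p,q)\ge c(|p|^\gamma+|q|^\gamma)-C_H.
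\end{equation}
If also \textup{(H3)} holds, then the comparison principle holds for bounded continuous sub- and supersolutions of \eqref{HJ}, and \eqref{HJ} has a unique solution. This solution is Lipschitz and does not exceed its initial datum. Under \textup{(H3)} and \textup{(H5)}, the same is true for \eqref{limit}.
\end{lemma}

\begin{proof}
By (H2), for $\frac12\le\lambda\le1$,
\[
\frac{d}{d\lambda}\,\frac{H(x,y,\lambda p,\lambda q)}{\lambda}\ge\frac{c(|p|^\gamma+|q|^\gamma)-C_H}{\lambda^2}.
\]
Integrating over $[\frac12,1]$ and using $H\ge0$ gives \eqref{coercive}. For a unit vector $e$, convexity in $p$ and $H\ge0$ give $e\cdot\partial_pH(x,y,p,q)\le H(x,y,p+e,q)$, and likewise in $q$. So (H3) bounds $\partial_pH$ and $\partial_qH$ for bounded momenta, and Lemma~\ref{comparison} and Corollary~\ref{existence} apply.
\end{proof}

\subsection{Rate of convergence}\label{rate}

\subsubsection{Homogeneous case}

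The model treated first in \cite{CM} is
\begin{equation}\label{hom}
\partial_tu^\eps+\frac1{2\eps}|\partial_yu^\eps|^2+H_0(x,\partial_xu^\eps)=0,\qquad u^\eps(0,\cdot,\cdot)=u_0,
\end{equation}
where $H_0\in C^2$ is convex and coercive in $p$, and $u_0$ is bounded and Lipschitz. These hypotheses contain no uniformity in $x$, so we work with the value function. Let $L_0$ be the Legendre transform of $H_0$. Since the optimal motion in $y$ is a straight line, the value function is
\begin{equation}\label{hopf}
\begin{aligned}
u^\eps(t,x,y)&=\inf_z\Big\{G(z)+\frac{\eps|y-z|^2}{2t}\Big\},\\
G(z)&=\inf_{\xi(t)=x}\Big\{u_0(\xi(0),z)+\int_0^tL_0(\xi,\dot\xi)\,ds\Big\}.
\end{aligned}
\end{equation}
It is finite, for instance, if $H_0(\cdot,0)$ is bounded above.

\begin{theorem}\label{thm-hom}
Suppose that the value function \eqref{hopf} is finite, and let $t\in(0,T]$.
\begin{itemize}
\item[(i)] We have $|\partial_yu^\eps|\le\sqrt{2\omega\eps/t}$.
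\item[(ii)] If \textup{(U)} holds, then for $\eps\ge\eta>0$, $x\in\R^{d_1}$ and $y\in B_r$,
\[
0\le u^\eps-u^\eta\le\min\Big\{\frac{(r+R)^2}{2t}(\eps-\eta),\ (r+R)\sqrt{\frac{2\omega}t}\,(\sqrt\eps-\sqrt\eta)\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $(t,x)$. The function $G$ is Lipschitz with oscillation at most $\omega$. So the first infimum in \eqref{hopf} is attained at some $z_\eps$, and $|y-z_\eps|\le\sqrt{2t\omega/\eps}$. Using $z_\eps$ as a competitor at $y+h$ gives
\[
u^\eps(t,x,y+h)-u^\eps(t,x,y)\le\sqrt{2\omega\eps/t}\,|h|+\eps|h|^2/(2t).
\]
Subdividing the segment removes the last term, which proves (i).

Under (U), exchanging infima shows that $G$ attains its minimum in $B_R$. Hence also $|y-z_\eta|\le r+R$. Using $z_\eta$ as a competitor for $u^\eps$ gives
\[
0\le u^\eps-u^\eta\le(\eps-\eta)\frac{|y-z_\eta|^2}{2t}.
\]
This is the first bound in (ii). It also shows that the Lipschitz function $\eta\mapsto u^\eta$ has derivative at most $(r+R)\sqrt{2\omega/t}/(2\sqrt\eta)$. Integration gives the second bound.
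\end{proof}

\begin{remark}
These bounds contain the two estimates of \cite[Theorem 2.1]{CM}, where (U) is not assumed. Proposition~\ref{ex1} shows that the second estimate fails without (U).
\end{remark}

\subsubsection{Fully nonlinear case}

We return to \eqref{HJ} and begin with the gradient estimate.

\begin{theorem}\label{thm-grad}
Let Assumption~\ref{A1}, \textup{(H3)} and \textup{(H4)} hold. There is a constant $C$, depending only on $\gamma,C_H,\mu,K,T,\omega$, such that for all $\eps>0$ and $t\in(0,T]$,
\[
\|\partial_xu^\eps(t,\cdot,\cdot)\|_\infty+\frac1\eps\|\partial_yu^\eps(t,\cdot,\cdot)\|_\infty\le Ct^{-1/\gamma}.
\]
In particular, \eqref{claim1} holds.
\end{theorem}

\begin{proof}
Set $k=K/\mu$ and $\widehat H=H-k$. By (H4), the function $\lambda\mapsto\lambda^{-\mu}\widehat H(x,y,\lambda p,\lambda q)$ is nondecreasing, so
\begin{equation}\label{superhom}
\widehat H(x,y,\lambda p,\lambda q)\ge\lambda^\mu\widehat H(x,y,p,q)\qquad(\lambda\ge1).
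\end{equation}
The function $v=u^\eps-\inf u_0+kt$ solves the equation with $\widehat H$ in place of $H$. It is nonnegative at $t=0$, and $v\le\omega+kt$.

For $\lambda\ge1$ let $v_\lambda(t,x,y)=\lambda v(\lambda^{\mu-1}t,x,y)$. This rescaling multiplies time derivatives of test functions by $\lambda^\mu$ and space derivatives by $\lambda$. So $v_\lambda$ is a supersolution by \eqref{superhom}. Since $v_\lambda\ge v$ at $t=0$, comparison gives $v_\lambda\ge v$ for $t\le\lambda^{1-\mu}T$. Differentiating at $\lambda=1$, we obtain $v+(\mu-1)t\,\partial_tv\ge0$ almost everywhere. Therefore
\[
H\big(x,y,\partial_xu^\eps,\tfrac1\eps\partial_yu^\eps\big)=k-\partial_tv\le k+\frac{\omega+kt}{(\mu-1)t}=\frac1{\mu-1}\Big(\frac\omega t+K\Big)\quad\text{a.e.}
\]
Now \eqref{coercive} gives the estimate for almost every $t$, and the continuity of $u^\eps$ extends it to every $t$. Finally, \eqref{claim1} follows from $t^{-1/\gamma}=t^{-1}t^{1/\gamma'}$.
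\end{proof}

Next we estimate the distance to the limit, and deduce from it the dependence on $\eps$.

\begin{theorem}\label{thm-rate}
Let Assumption~\ref{A1}, \textup{(H3)}, \textup{(H5)} and \textup{(U)} hold, and let $\ou$ solve \eqref{limit}. There is a constant $C$ such that the following holds on $(0,T]\times\R^{d_1}\times\R^{d_2}$.
\begin{itemize}
\item[(i)] For every $\eps>0$,
\[
0\le u^\eps-\ou\le C(1+|y|)\,\frac\eps t.
\]
\item[(ii)] If also \textup{(H6)} holds and $m'=m/(m-1)$, then for all $\eps\ge\eta>0$,
\[
0\le u^\eps-u^\eta\le m'C(1+|y|)\,\frac{\eps-\eta}t.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By the first inequality in (H5), $\ou$ is a subsolution of \eqref{HJ} when regarded as a function of $(t,x,y)$. Hence $\ou\le u^\eps$.

The upper bound rests on two observations. First, \eqref{coercive} gives $H\ge c|q|-A$ with $A=c+C_H$. Thus $\partial_tu^\eps+\frac c\eps|\partial_yu^\eps|\le A$ almost everywhere. Integrating along almost every segment with a given direction, and then using continuity, we get
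\begin{equation}\label{move}
u^\eps(t+s,x,y)\le u^\eps(t,x,y')+As\qquad\text{if }\ \eps|y-y'|\le cs,\quad 0\le t\le t+s\le T.
\end{equation}

Second, $v(t,x)=u^\eps(t,x,y_*)$ is a subsolution of the equation in \eqref{limit}. Indeed, let $v-\varphi$ have a strict local maximum at $(t_0,x_0)$, with $\varphi$ smooth. For small $\alpha>0$, the function $u^\eps-\varphi-|y-y_*|^2/(2\alpha)$ has a local maximum at a point $(t_\alpha,x_\alpha,y_\alpha)$ which tends to $(t_0,x_0,y_*)$ as $\alpha\downarrow0$. The momenta $(y_\alpha-y_*)/(\alpha\eps)$ are bounded because $u^\eps$ is Lipschitz. Let $q$ be a limit point of them. By the second inequality in (H5), at $(t_0,x_0)$ we have
\[
\partial_t\varphi+\oH(x_0,\partial_x\varphi)\le\partial_t\varphi+H(x_0,y_*,\partial_x\varphi,q)\le0.
\]

Now enlarge $R$ so that $y_*\in B_R$, let $\ell$ be the Lipschitz constant of $\ou$, and put
\[
s_1=2R\eps/c,\qquad s_2=(R+|y|)\eps/c,\qquad s=s_1+s_2.
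\]
Suppose that $t\ge s$. By (U) and \eqref{move}, $v(s_1,\cdot)\le\ou(0,\cdot)+As_1$. By comparison, $v(s_1+\sigma,\cdot)\le\ou(\sigma,\cdot)+As_1$ for $0\le\sigma\le T-s_1$. Using \eqref{move} again,
\[
u^\eps(t,x,y)\le v(t-s_2,x)+As_2\le\ou(t-s,x)+As\le\ou(t,x)+(A+\ell)s.
\]
If instead $t<s$, then $u^\eps-\ou\le\omega+\ell T\le(\omega+\ell T)s/t$. In both cases (i) follows.

(ii) By (H6), the function $\lambda\mapsto\lambda^{-m}H_1(x,y,\lambda q)$ is nondecreasing, so
\begin{equation}\label{H1scale}
0\le H_1(x,y,\lambda q)\le\lambda^mH_1(x,y,q)\qquad(0\le\lambda\le1).
\end{equation}
In particular $u^\eta$ is a subsolution of the equation with parameter $\eps$, and $u^\eta\le u^\eps$.

For the other inequality, set
\[
\theta=(\eta/\eps)^{m'},\qquad\lambda=\theta\eps/\eta,\qquad w=\theta u^\eps+(1-\theta)\ou.
\]
Then $\lambda\le1$, $\lambda^m=\theta$ and $\frac1\eta\partial_yw=\frac\lambda\eps\partial_yu^\eps$. By \eqref{H1scale}, $H_1(x,y,0)=0$, so $H_0(x,y,p)=H(x,y,p,0)$. Convexity of $H_0$ in $p$, \eqref{H1scale} and (H5) give, almost everywhere,
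\begin{align*}
\partial_tw+H\big(x,y,\partial_xw,\tfrac1\eta\partial_yw\big)
&\le\theta\big[\partial_tu^\eps+H\big(x,y,\partial_xu^\eps,\tfrac1\eps\partial_yu^\eps\big)\big]\\
&\quad+(1-\theta)\big[\partial_t\ou+H(x,y,\partial_x\ou,0)\big]\le0.
\end{align*}
Under (H6), $H$ is jointly convex in $(p,q)$, so $w$ is a viscosity subsolution by (F1). Since $w\le u_0$ at $t=0$, we have $w\le u^\eta$. By Bernoulli's inequality,
\[
u^\eps-u^\eta\le(1-\theta)(u^\eps-\ou)\le m'\,\frac{\eps-\eta}\eps\,(u^\eps-\ou),
\]
and (ii) follows from (i).
\end{proof}

Together, the two theorems give a corrected form of \cite[Theorem 2.2]{CM}.

\begin{corollary}
Let Assumption~\ref{A1} and \eqref{growth} hold. Then \eqref{claim1} holds. If moreover \textup{(H5)}, \textup{(H6)} and \textup{(U)} hold, then so does \eqref{claim2}.
\end{corollary}

\begin{remark}
All the conditions on $H$ are satisfied by $\frac12|p|^2+a(x,y)|q|^2+W(x,y)$, provided that $a,W\in C^2$ are bounded together with their $y$-gradients, $\inf a>0$, and $0\le W(x,y)\le W(x,y_*)$. No periodicity is needed. Propositions~\ref{ex1} and~\ref{ex2} show that neither (U) nor (H5) can be dropped from the corollary. We make no such claim for (H6).
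\end{remark}

\section{Counterexamples}\label{counter}

In this section $d_1=d_2=1$, $T>0$ is arbitrary, and $\tau=\min\{T,\frac12\}$. Each example satisfies Assumption~\ref{A1} with $\gamma=2$, and $\min_yu_0(x,y)$ is attained for every $x$. Lemma~\ref{comparison} applies to each of them, so the solution is unique.

\subsection{The stability estimate}

\begin{proposition}\label{ex1}
Let $H=\frac12(p^2+q^2)$ and $u_0=\min\{1,|x-y|\}$. Then $u^\eta\to0$ as $\eta\downarrow0$ at every point with $t>0$, but
\[
u^\eps\big(\tau,2+\tfrac1\eps,0\big)\ge1\qquad\text{for every }\eps>0.
\]
Hence \eqref{claim2} fails, although all the conditions in Assumption~\ref{A2} except \textup{(U)} hold.
\end{proposition}

\begin{proof}
Formula \eqref{value} reads
\[
u^\eps(t,x,y)=\min_{a,b}\Big\{u_0(a,b)+\frac{(x-a)^2+\eps^2(y-b)^2}{2t}\Big\}.
\]
The choice $a=b=x$ gives $0\le u^\eta\le\eta^2(x-y)^2/(2t)$. If $u^\eps(\tau,x,0)<1$, then a minimizer satisfies $|x-a|<1$, $|a-b|<1$ and $|b|<1/\eps$. This forces $x<2+1/\eps$.
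\end{proof}

After replacing $\eps^2$ by $\eps$, this is equation \eqref{hom} with $H_0=\frac12p^2$. So the example also contradicts Theorem 2.1(ii) of \cite{CM}, as well as Corollaries 2.1 and 2.2 there.

The next example shows that \eqref{claim2} can fail at a fixed point, even for smooth periodic data. For $n\ge1$ let $I_n=[\frac\tau{2n+1},\frac\tau{2n}]$. Choose smooth $1$-periodic functions $\phi_n\ge0$ with $\|\phi_n\|_{C^n}\le2^{-n}$ which, within $[0,1]$, are positive exactly in the interior of $I_n$. Set
\[
V(x,y)=\tfrac12\sin^2y+\sum_{n\ge1}\phi_n(x)\big(1-(-1)^n\cos y\big).
\]
Then $V$ is smooth and periodic, and $0\le V\le3$. The minimum point of $V(x,\cdot)$ switches infinitely often between $0$ and $\pi$, and each switch will have a cost of order $\eps$.

\begin{proposition}\label{ex2}
Let $H=\frac12(p+1)^2+\frac12q^2+3-V(x,y)$ and $u_0=0$. Then $E(\eps)=u^\eps(\tau,\tau,0)+\frac72\tau$ satisfies
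\[
E(\eps)\to0\quad\text{and}\quad E(\eps)/\eps\to+\infty\qquad\text{as }\eps\downarrow0.
\]
Hence \eqref{claim2} fails, although all the conditions in Assumption~\ref{A2} except \textup{(H5)} hold.
\end{proposition}

\begin{proof}
The left-hand side of (H2) equals $\frac12(p^2+q^2)+V-\frac72$. The rest of Assumption~\ref{A1}, as well as \eqref{growth}, (H6) and (U), is immediate. By \eqref{value},
\[
E(\eps)=\inf_{\xi(\tau)=\tau,\ \zeta(\tau)=0}\int_0^\tau\Big(\frac12(\dot\xi-1)^2+\frac{\eps^2}2\dot\zeta^2+V(\xi,\zeta)\Big)ds\ge0.
\]
Let $\zeta_0=\pi$ on the intervals $I_n$ with $n$ odd, and $\zeta_0=0$ elsewhere. Then $V(s,\zeta_0(s))=0$ on $[0,\tau]$. Given $\delta>0$, approximation of $\zeta_0$ in $L^1$ yields a smooth $\zeta$ with $\zeta(\tau)=0$ and $\int_0^\tau V(s,\zeta(s))\,ds\le\delta$. Taking $\xi(s)=s$, we get $\limsup_{\eps\downarrow0}E(\eps)\le\delta$. Thus $E(\eps)\to0$.

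If the second assertion fails, there are $M>0$, $\eps_k\downarrow0$ and admissible curves $(\xi_k,\zeta_k)$ with cost at most $M\eps_k$. The inequality
\begin{equation}\label{MMineq}
\eps\Big|\frac d{ds}\cos\zeta\Big|\le\frac{\eps^2}2\dot\zeta^2+\frac12\sin^2\zeta
\end{equation}
shows that the total variation of $\cos\zeta_k$ is at most $M$. On the other hand, $\xi_k(s)\to s$ uniformly by the Cauchy--Schwarz inequality, so $\int_0^\tau V(s,\zeta_k(s))\,ds\to0$. For each fixed $n$ and all large $k$, there is therefore a point of $I_n$ at which $(-1)^n\cos\zeta_k\ge\frac12$. Indeed, otherwise the last integral would be at least $\frac12\int_{I_n}\phi_n$. So the total variation of $\cos\zeta_k$ tends to infinity, a contradiction.

Finally, letting $\eta\downarrow0$ in \eqref{claim2} would give $E(\eps)=O(\eps)$.
\end{proof}

\begin{remark}
The order $\eps$ in Theorem~\ref{thm-rate} is optimal, by an example of the type in \cite[Proposition 4.3]{MTY}. Take $H=\frac12(p^2+q^2+\cos^2y)$, $u_0=0$ and $y_*=0$, so that $\ou=-t/2$. Along a curve ending at $y=\pi/2$, either $\sin^2\zeta\ge\frac12$ throughout, or $\cos\zeta$ varies by at least $1/\sqrt2$. By \eqref{value} and \eqref{MMineq}, $u^\eps(t,x,\frac\pi2)-\ou(t,x)\ge\min\{t/4,\eps/\sqrt2\}$.
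\end{remark}

\subsection{The gradient estimate}

\begin{proposition}\label{ex3}
Let
\[
H=\tfrac12(p^2+q^2)+\sqrt{1+y^2q^2}-1,\qquad u_0=\min\{1,|x-y|\}.
\]
Then Assumption~\ref{A1} holds and \eqref{HJ} has a unique solution. For $0<\eps\le1$, $Y=3/\sqrt\eps$ and $X=Ye^{\tau/\eps}$, we have
\[
\frac{u^\eps(\tau,X,0)-u^\eps(\tau,X,Y)}Y\ge\frac{\sqrt\eps}6.
\]
Hence \eqref{claim1} fails.
\end{proposition}

\begin{proof}
The Hamiltonian is smooth, nonnegative and uniformly convex in $(p,q)$. Conditions (H1) and (H2) hold with $\gamma=C_H=2$, because $|\partial_yH|\le|q|$ and
\[
p\,\partial_pH+q\,\partial_qH-H=\tfrac12(p^2+q^2)+1-(1+y^2q^2)^{-1/2}.
\]
Since $\partial_pH=p$ and $|\partial_qH|\le|q|+|y|$, Lemma~\ref{comparison} gives uniqueness.

From $|yq|-1\le\sqrt{1+y^2q^2}-1\le|yq|$ we obtain
\[
L_*\le L\le L_*+1,\qquad\text{where }\ L_*(y,v,w)=\tfrac12v^2+\tfrac12(|w|-|y|)_+^2.
\]
Define $u^\eps$ by \eqref{value}. Constant curves have zero running cost, so $0\le u^\eps\le1$. Consider a curve ending at $(x,y)$ at time $t$ with $\int_0^tL_*(\zeta,\dot\xi,\eps\dot\zeta)\,ds\le1$, and put $a=(\eps|\dot\zeta|-|\zeta|)_+$. Then
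\[
\int_0^ta^2\,ds\le2,\qquad\frac d{ds}\big(e^{s/\eps}|\zeta|\big)\ge-\frac1\eps e^{s/\eps}a.
\]
Integrating over $[s,t]$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{confine}
|\zeta(s)|\le e^{t/\eps}\big(|y|+\eps^{-1/2}\big)\qquad(0\le s\le t).
\end{equation}

We check that $u^\eps$ is a solution. Replace $y^2$ by $\min\{y^2,N^2\}$ in $H$. The new Hamiltonian is covered by (F3). Its Lagrangian is at least $L$, and equals $L$ for $|y|\le N$. By \eqref{confine}, the two value functions agree on any given bounded set when $N$ is large. So $u^\eps$ solves \eqref{HJ}.

The curve $\xi(s)=X$, $\zeta(s)=Xe^{-s/\eps}$ starts at a zero of $u_0$, has $L_*=0$, and reaches $(X,Y)$ at time $\tau$. Hence $u^\eps(\tau,X,Y)\le\tau\le\frac12$.

Suppose now that a curve reaching $(X,0)$ at time $\tau$ has total cost less than $1$. Then $|\xi(0)-\zeta(0)|<1$ and $|X-\xi(0)|\le\sqrt{2\tau}\le1$, so $\zeta(0)>X-2$. But \eqref{confine} gives $\zeta(0)\le X/3$, which is impossible since $X\ge3$. Therefore $u^\eps(\tau,X,0)\ge1$, and the assertion follows.
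\end{proof}

\begin{remark}
Two steps in the proof of \cite[Theorem 2.2]{CM} account for these examples. First, the last step estimates $w^\eps(t,x,\eps y)-w^\eta(t,x,\eta y)$, where $w^\eps(t,x,y)=u^\eps(t,x,y/\eps)$, as if $w^\eps$ and $w^\eta$ were the same function. In general both their initial data and their Hamiltonians differ. Second, the rescaled adjoint density $\rho(t,x,\eps y)$ in \cite[(2.13)]{CM} has mass $\eps^{-d_2}$. The duality argument thus bounds that integral by $C\eps^{-d_2}$ rather than by $C$, which cancels the gain from the change of variables.
\end{remark}

\appendix

\section{Comparison principle}\label{app}

The arguments below are the usual ones: sup-convolution in time, doubling of variables \cite{CIL} and Perron's method \cite{Is}. We include them because our Hamiltonians need not be uniformly continuous in the state variables.

Consider the equation $\partial_tw+F(z,\partial_zw)=0$ with $z\in\R^n$. We assume that $F\ge0$ is continuous, that $F(z,P)\to\infty$ as $|P|\to\infty$ uniformly in $z$, and that for every $\rho>0$,
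\[
|F(z,P)-F(z,P')|\le C_\rho(1+|z|)|P-P'|\qquad(|P|,|P'|\le\rho).
\]

\begin{lemma}\label{comparison}
Let $u$ be a bounded upper semicontinuous subsolution and $v$ a bounded lower semicontinuous supersolution on $[0,S)\times\R^n$, with $u(0,\cdot)\le v(0,\cdot)$. Then $u(t+h,z)\le v(t,z)$ whenever $0\le t<t+h<S$. In particular, $u\le v$ if $u$ is continuous.
\end{lemma}

\begin{proof}
Since $F\ge0$, $u$ is nonincreasing in $t$. Fix $h$, and put $S'=S-h$, $k=(\sup u-\inf u)/h$ and
\[
\tilde u(t,z)=\max_{0\le s\le h}\{u(t+h-s,z)-ks\}\qquad(0\le t<S').
\]
By (F2), $\tilde u$ is a subsolution. It is nonincreasing in $t$, and $u(t+h,z)\le\tilde u(t,z)\le u(t,z)$. By the choice of $k$, the maximum is unchanged if $s$ ranges over $[0,t+h]$, so $\tilde u+kt$ is nondecreasing in $t$. Hence $F(z,\partial_z\tilde u)\le k$ in the viscosity sense. By coercivity and (F2), $\tilde u$ is Lipschitz, say with constant $\ell$. It suffices to prove that $\tilde u\le v$.

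Suppose not, and let $\psi(t,z)=\delta\log(1+|z|^2)+\sigma/(S'-t)$. Fix $\sigma>0$ such that $\sup(\tilde u-v-\psi)>0$ for all small $\delta\in(0,1)$. For $\alpha>0$, let $(t,z,t',z')$ maximize
\[
\tilde u(t,z)-v(t',z')-\psi(t,z)-\frac{|t-t'|^2+|z-z'|^2}{2\alpha}
\]
over $t\in[0,S')$, $t'\in[0,S']$ and $z,z'\in\R^n$. For fixed $\delta$ and along a sequence $\alpha\downarrow0$, both $(t,z)$ and $(t',z')$ converge to a maximum point of $\tilde u-v-\psi$. Its time coordinate lies in $(0,S')$, because the maximum is positive.

Set $P=(z-z')/\alpha$. We have $|P+\partial_z\psi|\le\ell$, $|\partial_z\psi|\le1$ and $(1+|z|)|\partial_z\psi|\le3\delta$. Subtracting the viscosity inequalities gives
\[
\frac\sigma{S^2}\le F(z',P)-F(z,P+\partial_z\psi)\le F(z',P)-F(z,P)+3C_{\ell+1}\delta.
\]
Since $F$ is uniformly continuous on compact sets, letting $\alpha\downarrow0$ and then $\delta\downarrow0$ yields $\sigma\le0$, a contradiction.
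\end{proof}

\begin{corollary}\label{existence}
Suppose also that $F$ is bounded on $\R^n\times B_\rho$ for every $\rho$, and let $g$ be bounded and Lipschitz. Then there is a unique solution $w$ on $[0,T]\times\R^n$ with $w(0,\cdot)=g$. It is Lipschitz, and $w\le g$.
\end{corollary}

\begin{proof}
The function $g$ is a supersolution, and $g-Mt$ is a subsolution for large $M$. Perron's method on $[0,T+1)$ gives a function $w$ between them whose upper and lower semicontinuous envelopes $w^*$ and $w_*$ are a subsolution and a supersolution. Lemma~\ref{comparison}, applied to $w^*$ and $w_*(\cdot+h',\cdot)+Mh'$, gives
\[
w^*(t+h,z)\le w_*(t+h',z)+Mh'
\]
for $t\in[0,T]$ and small $h,h'>0$. Taking $h=h'\downarrow0$ with $t+h$ fixed shows that $w$ is continuous. Letting only $h\downarrow0$ then gives $0\le w(t,z)-w(t+h',z)\le Mh'$. Coercivity and (F2) give Lipschitz continuity in $z$. Uniqueness follows from Lemma~\ref{comparison}.
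\end{proof}

\begin{thebibliography}{99}

\bibitem{AB1} O. Alvarez and M. Bardi, \emph{Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result}, Arch. Ration. Mech. Anal. \textbf{170} (2003), 17--61.

\bibitem{AB2} O. Alvarez and M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc. \textbf{204} (2010), no.~960.

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.

\bibitem{Ba} G. Barles, \emph{Regularity results for first order Hamilton--Jacobi equations}, Differential Integral Equations \textbf{3} (1990), 103--125.

\bibitem{BC} G. Barles and E. Chasseigne, \emph{On the regularizing effect for unbounded solutions of first-order Hamilton--Jacobi equations}, arXiv:1510.03207.

\bibitem{BeC} Ph. B\'enilan and M. G. Crandall, \emph{Regularizing effects of homogeneous evolution equations}, in: Contributions to Analysis and Geometry, Johns Hopkins Univ. Press, 1981, 23--39.

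\bibitem{CM} P. Cannarsa and C. Mendico, \emph{Rate of convergence for first-order singular perturbation problems: Hamilton--Jacobi--Isaacs equations and mean field games of acceleration}, arXiv:2402.11521. Statements and numbering refer to the arXiv text.

\bibitem{CDI} I. Capuzzo-Dolcetta and H. Ishii, \emph{On the rate of convergence in homogenization of Hamilton--Jacobi equations}, Indiana Univ. Math. J. \textbf{50} (2001), 1113--1129.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992), 1--67.

\bibitem{GM} D. Ghilli and C. Marchi, \emph{Rate of convergence for singular perturbations of Hamilton--Jacobi equations in unbounded spaces}, arXiv:2201.04592.

\bibitem{HJ} Y. Han and J. Jang, \emph{Rate of convergence in periodic homogenization for convex Hamilton--Jacobi equations with multiscales}, arXiv:2303.05738.

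\bibitem{Is} H. Ishii, \emph{Perron's method for Hamilton--Jacobi equations}, Duke Math. J. \textbf{55} (1987), 369--384.

\bibitem{MTY} H. Mitake, H. V. Tran and Y. Yu, \emph{Rate of convergence in periodic homogenization of Hamilton--Jacobi equations: the convex setting}, arXiv:1801.00391.

\bibitem{MM} L. Modica and S. Mortola, \emph{Un esempio di $\Gamma^-$-convergenza}, Boll. Un. Mat. Ital. B (5) \textbf{14} (1977), 285--299.

\bibitem{NR} G. Namah and J.-M. Roquejoffre, \emph{Remarks on the long time behaviour of the solutions of Hamilton--Jacobi equations}, Comm. Partial Differential Equations \textbf{24} (1999), 883--893.

\bibitem{NS} T. Nguyen and A. Siconolfi, \emph{Singularly perturbed control systems with noncompact fast variable}, arXiv:1507.02176.

\bibitem{Tr} H. V. Tran, \emph{Hamilton--Jacobi Equations: Theory and Applications}, Graduate Studies in Mathematics \textbf{213}, Amer. Math. Soc., 2021.

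\end{thebibliography}

\end{document}
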